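# A sharp bound on the dimension of solution sets of Lyapunov semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the solution sets of the semidefinite linear complementarity problem (SDLCP) for $L_A(X):=AX+XA^T$. When $L_A$ is nondegenerate, an elementary argument bounds their dimension by the number $\nu(A)$ of negative eigenvalues of the symmetric part of $L_A$. We show that for every real matrix $B$ with $L_B$ nondegenerate, this bound is attained by a direct sum $A=B\oplus D$ with $\nu(A)=\nu(B)$. Here $D$ is a suitable, arbitrarily large, positive definite normal matrix, which is diagonal when $B$ is symmetric. It follows that the solution sets stay finite under all large positive definite summands if and only if $B$ is positive stable and positive semidefinite. In particular, one simple, arbitrarily small negative eigenvalue of a diagonal matrix of fixed (large) order can produce an arc of solutions. This answers a question of Gowda and Song and disproves a conjecture of theirs, already when $\nu(A)=1$.

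## 1. Introduction

Let $\mathcal S^n$ denote the space of real symmetric matrices of order $n$. For a linear transformation $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, the problem SDLCP$(L,Q)$ asks for an $X\in\mathcal S^n$ with

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0. \tag{1}$$

We write SOL$(L,Q)$ for its solution set.

A standard LCP has finitely many solutions for every right-hand side exactly when its matrix is nondegenerate [4]. Gowda and Song [6] carried the notion of nondegeneracy over to (1) and showed that it no longer suffices: the solutions must also be locally star-like. Malik and Mohan [9] studied finiteness over general closed convex cones.

The star-like condition is hard to verify, so one would like conditions on $L$ itself. For $L_A(X):=AX+XA^T$, problem (1) has a unique solution when $A$ is positive stable and positive semidefinite [5]. Two ways of weakening this hypothesis while keeping finiteness were proposed in [6].

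- **Question.** Is it enough that $A$ be positive stable or, more generally, that $L$ have the P-property?
- **Conjecture.** It is enough that $A$ be symmetric, with $0\notin\sigma(A)+\sigma(A)$ and with all negative eigenvalues simple.

The conjecture was verified there for $A=\operatorname{diag}(-1,2)$. We know of no published resolution of either problem.

We measure the failure of monotonicity by the number $\nu(A)$ of negative eigenvalues of the symmetric part of $L_A$. For nondegenerate $L_A$, this number bounds the dimension of every solution set. Appending a large positive definite block to a matrix does not change $\nu$. Our main result, Theorem 4, says that for every $B$ with $L_B$ nondegenerate, a suitable block of this kind produces a solution set of dimension exactly $\nu(B)$.

Thus both problems have negative answers even when $\nu(A)=1$, a case in which no continuum of solutions can come from orthogonal symmetries. More generally, any sufficient condition for finiteness that is preserved by large positive definite summands already implies uniqueness. The blocks that we construct have large order and repeated eigenvalues.

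Section 3 gives the upper bound, the main theorem, and its consequences. In section 4 we construct a family of pairs with $XY=0$, parametrized by a sphere. In section 5 we embed it in a Lyapunov problem. We use the Gram matrix description of sums of squares [3]. Recovering a matrix from an identity between kernels is an idea familiar from realization theory [1].

## 2. Preliminaries

We put $\langle X,Y\rangle:=\operatorname{trace}(XY)$ and write $\sigma(A)$ for the spectrum of $A$. A real square matrix $A$ is *positive stable* if $\sigma(A)$ lies in the open right half-plane. It is *positive (semi)definite* if $A+A^T$ is. The symbols $\succ$ and $\succeq$ are reserved for symmetric matrices. The set SOL$(L,Q)$ is semialgebraic, and its dimension is understood in that sense [2, section 2.8].

**Definition 1.** Let $L$ be a linear transformation on $\mathcal S^n$.

(a) $L$ is *nondegenerate* if $XL(X)=0$ only for $X=0$.

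(b) $L$ has the *finiteness property* if SOL$(L,Q)$ is finite for every $Q$.

(c) The *negative index* $\nu(L)$ is the number of negative eigenvalues of $L+L^T$, counted with multiplicity.

We write $\nu(A):=\nu(L_A)$. If $\sigma_1,\dots,\sigma_n$ are the eigenvalues of $A+A^T$, then $\nu(A)$ is the number of pairs $i\le j$ with $\sigma_i+\sigma_j<0$.

We need the following results from [6, Theorems 4 and 7] and [5].

**Proposition 2.**

(i) *The finiteness property implies nondegeneracy.*

(ii) *$L_A$ is nondegenerate $\iff$ $L_A$ is invertible $\iff$ $0\notin\sigma(A)+\sigma(A)$.*

(iii) *If $A$ is positive stable and positive semidefinite, then SDLCP$(L_A,Q)$ has exactly one solution for every $Q$.*

(iv) *If $A$ is positive stable, then $L_A$ has the P-property: $XL_A(X)=L_A(X)X\preceq0$ implies $X=0$.*

Let $\mathcal U$ be a space of scalar or row-vector valued functions, with basis $u_1,\dots,u_r$. A *kernel on $\mathcal U$* is a function

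$$K(s,t)=\sum_{i,j}K_{ij}\,u_i(s)^Tu_j(t)$$

with $(K_{ij})$ symmetric. We identify $K$ with this matrix, and regard it as a quadratic form on the dual of $\mathcal U$. Its *diagonal* is the function $K(t,t)$.

We say that $K\succ0$ *on $\mathcal U$ modulo a subspace $\mathcal U'$* if the form is positive definite on the annihilator of $\mathcal U'$. Equivalently, in a basis that extends a basis of $\mathcal U'$, the principal submatrix belonging to the added elements is positive definite.

Writing $\mathcal U\mathcal V$ for the span of products, we have two standard facts.

**(K1)** If $K\succ0$ on $\mathcal U$ modulo $\mathcal U'$, and $K'\succ0$ on a space $\mathcal V$ of scalar functions, then $KK'\succ0$ on $\mathcal U\mathcal V$ modulo $\mathcal U'\mathcal V$.

**(K2)** Let $\mathcal U'\subseteq\mathcal U''\subseteq\mathcal U$. If $K\succ0$ on $\mathcal U''$ modulo $\mathcal U'$, and $K'\succ0$ on $\mathcal U$ modulo $\mathcal U''$, then $K+\delta K'\succ0$ on $\mathcal U$ modulo $\mathcal U'$ for all small $\delta>0$.

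The first holds because tensor products of positive definite forms are positive definite. The second, a form of Finsler's lemma, follows by taking a Schur complement.

## 3. Negative index, finiteness, and the dimension of SDLCP solution sets

The usual uniqueness argument for monotone problems gives an upper bound.

**Proposition 3.** *Let $L$ be nondegenerate. Then the orthogonal projection onto the negative spectral subspace of $L+L^T$ is injective on SOL$(L,Q)$. Hence $\dim\mathrm{SOL}(L,Q)\le\nu(L)$.*

*Proof.* Let $X\ne X'$ be solutions, with corresponding matrices $Y,Y'$. Then

$$\langle X-X',L(X-X')\rangle=-\langle X,Y'\rangle-\langle X',Y\rangle\le0 .$$

Equality would give $XY'=X'Y=0$, and so $(X-X')L(X-X')=0$, contrary to nondegeneracy. Therefore the projection of $X-X'$ is nonzero. Injective semialgebraic maps preserve dimension. ∎

When $\nu(A)$ is large enough, a symmetry can produce infinitely many solutions.

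*Example 1.* Let $A=\operatorname{diag}(-b,1,1)$ with $b>1$, and let $Q=I-A\succeq0$. The unit vectors $u$ with $u^TAu=-1$ form two circles. For $X=uu^T$, the matrix $Y=L_A(X)+Q$ satisfies $Yu=0$, and $w^TYw=w^TQw\ge0$ for $w\perp u$. So all these $X$ are solutions. Here $\nu(A)=3$.

This mechanism is absent when $L_A$ is nondegenerate and $\nu(A)=1$. The negative subspace is then spanned by $uu^T$, where $u$ belongs to the simple negative eigenvalue of $A+A^T$. An orthogonal similarity that fixes $A$ and $Q$ fixes $uu^T$, and hence, by Proposition 3, fixes every solution. The next example also suggests that finiteness might hold when $\nu(A)=1$.

*Example 2.* Let $A=\operatorname{diag}(-b,1,\dots,1)$, of any order, with $0<b<1$. Then $L_A$ has the finiteness property; see Appendix A. Up to scaling, this includes the matrix $\operatorname{diag}(-1,2)$ of [6].

Nevertheless, the bound of Proposition 3 can always be reached after a direct sum.

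**Theorem 4.** *Let $B\in\mathbb R^{n\times n}$ satisfy $0\notin\sigma(B)+\sigma(B)$, and let $\lambda>0$. There exist a normal matrix $D$ with $D+D^T\succeq\lambda I$ and a symmetric matrix $Q$ such that, for $A:=B\oplus D$,*

$$L_A\text{ is nondegenerate}\quad\text{and}\quad\dim\mathrm{SOL}(L_A,Q)=\nu(A)=\nu(B). \tag{2}$$

*If $B$ is symmetric, there are integers $m,\mu$ and a number $\xi_0>1$, depending only on $B$, such that (2) holds for some $Q$ whenever*

$$D=a_1I_\mu\oplus\cdots\oplus a_mI_\mu,\qquad a_1\ge\xi_0,\quad a_{j+1}\ge\xi_0a_j .$$

The proof occupies sections 4 and 5. We first give two consequences.

**Corollary 5.** *For a real square matrix $B$, the following are equivalent:*

(a) *$B$ is positive stable and positive semidefinite.*

(b) *SDLCP$(L_{B\oplus D},Q)$ has a unique solution for every positive definite $D$ and every $Q$.*

(c) *For some $\lambda>0$, $L_{B\oplus D}$ has the finiteness property whenever $D+D^T\succeq\lambda I$.*

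*Proof.* Proposition 2(iii) gives (a) ⟹ (b), and (b) ⟹ (c) is trivial. Assume (c). Proposition 2 gives $0\notin\sigma(B)+\sigma(B)$, and Theorem 4 then gives $\nu(B)=0$. So $B$ is positive semidefinite, and its eigenvalues have nonnegative real parts. None lies on the imaginary axis, because $\sigma(B)$ is closed under conjugation. ∎

For instance, $B=\begin{bmatrix}1&2+\epsilon\\0&1\end{bmatrix}$ is positive stable with $\nu(B)=1$ for every $\epsilon>0$. Theorem 4 gives a positive stable $A$ with $\nu(A)=1$ and a one-dimensional solution set. By Proposition 2(iv), this answers both forms of the question in section 1.

For symmetric matrices, a single summand suffices.

**Corollary 6.** *There is one diagonal matrix $D\succeq I$ with the following property. For every symmetric $B$, of any order, $L_{B\oplus D}$ has the finiteness property if and only if $B\succ0$.*

*Proof.* Take $m,\mu,\xi_0$ from Theorem 4 for the $1\times1$ matrix $(-1)$. Put $D_0:=\bigoplus_{j=1}^m\xi_0^jI_\mu$ and $D:=I_2\oplus D_0$. If $B\succ0$, Proposition 2(iii) applies.

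Otherwise, let $-b\le0$ be an eigenvalue of $B$. If $X\in\mathrm{SOL}(L_A,Q)$, then $X\oplus0\in\mathrm{SOL}(L_{A\oplus A'},Q\oplus0)$. So it suffices to find a direct summand of $B\oplus D$, up to orthogonal similarity, for which finiteness fails.

- If $b=0$, use the summand $(0)$.
- If $0<b\le1$, use $(-b)\oplus D_0=b\big((-1)\oplus b^{-1}D_0\big)$ and Theorem 4.
- If $b>1$, use $(-b)\oplus I_2$ and Example 1. ∎

For every $b\in(0,1)$, the matrix $(-b)\oplus D$ is therefore a counterexample to the conjecture, with negative index one.

## 4. A complementary family parametrized by a sphere

Fix integers $\nu,N\ge1$, and put $p:=\nu+1$ and $d:=\nu+2$. Let $\Omega$ be the unit sphere in $\mathbb R^{\nu+1}$, with points $t=(t_0,\dots,t_\nu)$, and let $o:=(1,0,\dots,0)$.

Let $P_e$ be the space of functions on $\Omega$ given by polynomials of degree at most $e$. The kernel

$$\chi_e(s,t):=\big((1+s\cdot t)/2\big)^e$$

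is positive definite on $P_e$ and has diagonal $1$.

Put $r:=\dim P_d$ and $\rho:=3Nr$. Let $d_0:=d-1$ and $d_1=\dots=d_\rho:=d$. Let $v_a(t)$ be a column vector listing a basis of $P_{d_a}$, with $v_1=\dots=v_\rho=:v$. Define the block diagonal matrix

$$Z(t):=\operatorname{diag}\big(v_0(t),v_1(t),\dots,v_\rho(t)\big)\in\mathbb R^{k\times(\rho+1)} .$$

This splits $\mathbb R^k$ into blocks numbered $0,\dots,\rho$.

The functions $Z^THZ$ with $H\in\mathcal S^k$ are exactly the symmetric matrix functions $M$ with $M_{ab}\in P_{d_a+d_b}$. Those obtained from some $H\succ0$ form an open subset $\mathcal M_+$, which contains the constant $I$. Fix $\eta>0$ so small that $(1\pm\eta t_i)I\in\mathcal M_+$ for all $i$.

Next choose positive functions $q_\alpha(t)=1+z_\alpha\cdot t$ for $1\le\alpha\le2d$. Write $q_T:=\prod_{\alpha\in T}q_\alpha$ and $q:=q_1\cdots q_{2d}$. We require the following.

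- **(C1)** Any $\nu+2$ of the $q_\alpha$ span $P_1$.
- **(C2)** $q=v^TG_qv$ for some $G_q\succ0$.
- **(C3)** $q_\alpha(s)q_\alpha(t)-\frac12(1-s\cdot t)\succ0$ on $P_1$ for all $\alpha$.
- **(C4)** $(1\pm\eta t_i)q_TI\in\mathcal M_+$ for all $i$ and all $T$ with $|T|=p$.
- **(C5)** $u_i^\pm(s,t):=1+s\cdot t\mp(p/\eta)(s_i+t_i)\succ0$ on $P_1$ modulo $\mathbb Rq_\alpha$, for all $i$ and $\alpha$.

Conditions (C2)–(C5) are open and hold when all $z_\alpha=0$. So small generic $z_\alpha$ satisfy all five. By (C3), the kernel

$$\kappa_\alpha(s,t):=1-\frac{1-s\cdot t}{2q_\alpha(s)q_\alpha(t)}$$

is positive definite on $q_\alpha^{-1}P_1$. Its diagonal is $1$.

For a number $\zeta>0$ to be fixed in Lemma 7, put

$$\beta(t):=\zeta-|t-o|^2\in P_1,\qquad J:=q^{-1}\operatorname{diag}(\beta,1,\dots,1),\qquad Y:=ZJZ^T .$$

The entries of $Y$ lie in $\mathcal R:=q^{-1}P_{2d}$. This space contains the constants, and $\overline{\mathcal R}$ denotes its quotient by them.

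**Lemma 7.** *There exist $\zeta>0$, functions $\ell_1,\dots,\ell_\nu\in\mathcal R$ that are local coordinates at $o$, and a map $X:\Omega\to\mathcal S^k$ with entries in $\mathcal R$, such that*

(i) *$X(t)Z(t)=0$ for all $t$;*

(ii) *$X(o)\succeq0$, and its null space is the range of $Z(o)$;*

(iii) *$\langle X(t),Y(s)\rangle+\sum_i\ell_i(s)\ell_i(t)$ is a kernel on $\mathcal R$, positive definite modulo constants.*

*Proof.* For $1\le i\le\nu$ let $f_i:=t_i/q_1$, $g_i:=t_i/q_2$, and $\ell_i:=c(f_i+g_i)$, where $c>0$. The $\ell_i$ are local coordinates at $o$. Define

$$K(s,t):=\prod_{\alpha}\kappa_\alpha(s,t)-1+2c^2\sum_{i=1}^\nu\big(f_i(s)-f_i(t)\big)\big(g_i(s)-g_i(t)\big).$$

Since $f_ig_i\in\mathcal R$, this is a kernel on $\mathcal R$. In $\overline{\mathcal R}\otimes\overline{\mathcal R}$ we have

$$K+\sum_i\ell_i\otimes\ell_i=\prod_\alpha\kappa_\alpha+c^2\sum_i(f_i-g_i)\otimes(f_i-g_i),$$

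which is positive definite by (K1). So (iii) will follow if we arrange $\langle X(t),Y(s)\rangle=K(s,t)$.

For $f,g\in P_1$ write $[f,g]:=f(s)g(t)-g(s)f(t)$. We claim that $b(s,t):=q(s)q(t)K(s,t)$ is a linear combination of terms

$$[f,g]\,[f',g']\,\varphi(s)\psi(t),\qquad\varphi,\psi\in P_{2d-2}. \tag{3}$$

For the last sum in $K$, this follows from $f_i(s)-f_i(t)=[t_i,q_1]/(q_1(s)q_1(t))$ and the similar formula for $g_i$. By telescoping, the rest of $b$ is a sum of terms, each equal to $1-s\cdot t$ times a product of $2d-1$ kernels on $P_1$. A kernel on $P_1$ is a linear combination of products $f(s)f(t)$, and

$$2(1-s\cdot t)f(s)f(t)=\sum_{i=0}^\nu[t_i,f]^2-[1,f]^2 .$$

This proves the claim.

For fixed $t$, each bracket in (3) is an element of $P_1$ that vanishes at $s=t$. Write $\varphi$ as a sum of products of two elements of $P_{d-1}$, attach one factor to each bracket, and symmetrize. We obtain kernels $\Xi_t(s,s')$ on $P_d$, whose coefficients lie in $P_{2d}$ as functions of $t$, with

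$$\Xi_t(s,t)=0,\qquad\Xi_t(s,s)=b(s,t).$$

Let $P_e^o=P_1^oP_{e-1}$ be the subspace of $P_e$ vanishing at $o$, and let $P^{oo}:=P_1^oP_1^oP_{d-2}$. Since $1-t_0=|t-o|^2/2$, we have

$$P_d^o=\operatorname{span}(t_1,\dots,t_\nu)\oplus P^{oo}.$$

Now $\Xi_o$ is a kernel on $P_d^o$. Its block on $t_1,\dots,t_\nu$ is half the Hessian of $b(\cdot,o)$ at $o$. Fix $c$ so large that this Hessian is positive definite.

Let $h_t(s,s'):=(s-t)\cdot(s'-t)$, so that $h_o\succ0$ on $P_1^o$. Define kernels on $P_{d-1}$ and $P_d$, respectively, by

$$\Xi_t^0:=c'h_t\chi_{d-2},\qquad\Xi_t^1:=\rho^{-1}\big(\Xi_t+c'h_t\chi_{d-2}(h_o-\zeta)\big).$$

By (K1), $\Xi_o^0\succ0$ on $P_{d-1}^o$ for $c'>0$, and $h_o^2\chi_{d-2}\succ0$ on $P^{oo}$. By (K2), we can take $c'$ large and then $\zeta$ small so that $\Xi_o^1\succ0$ on $P_d^o$.

Put $X(t):=q(t)^{-1}\operatorname{diag}(\Xi_t^0,\Xi_t^1,\dots,\Xi_t^1)$. Then (i) and (ii) hold. Since $h_o(s,s)-\zeta=-\beta(s)$,

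$$q(s)q(t)\langle X(t),Y(s)\rangle=\beta(s)\Xi^0_t(s,s)+\rho\,\Xi_t^1(s,s)=b(s,t).\qquad∎$$

The next lemma represents positive definite pairings by transformations of the form $Y\mapsto\sum G_jYG_j$.

**Lemma 8.** *Let $\Theta:\Omega\to\mathcal S^k$ have entries in $\mathcal R$. Suppose that the class of $\langle\Theta(t),Y(s)\rangle$ in $\overline{\mathcal R}\otimes\overline{\mathcal R}$ is symmetric and positive definite. Then there are finitely many $G_j\succeq0$ such that $\Theta(t)-\sum_jG_jY(t)G_j$ is constant.*

*Proof.* Define $\pi:\mathcal S^k\to\overline{\mathcal R}$ by $\pi(G):=\langle G,Y(\cdot)\rangle$. Modulo constants, $\Theta$ lies in the space

$$\mathcal T:=\{\Theta'\in\overline{\mathcal R}\otimes\mathcal S^k:(\mathrm{id}\otimes\pi)\Theta'\text{ is symmetric}\}.$$

Let $\mathcal C\subseteq\mathcal T$ be the convex cone generated by the elements $\pi(gg^T)\otimes gg^T$ with $g\in\mathbb R^k$. Such an element is the class of $gg^TY(t)gg^T$, so it suffices to show that $\Theta\in\mathcal C$.

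Among the blocks $1,\dots,\rho$, fix three disjoint groups of $r$ blocks each. Call a vector *full* if its $r$ pieces in some group form a basis of $\mathbb R^r$.

For each group and each $\varphi\in\overline{\mathcal R}$, there is a full vector $h$ supported in that group with $\pi(hh^T)=\varphi$. Indeed, write $\varphi=v^TGv/q$, add a multiple of $G_q$ to make $G\succ0$, and factor $G=\sum_{i=1}^rh_ih_i^T$. In particular, $\mathrm{id}\otimes\pi$ maps $\mathcal C$ onto the positive semidefinite cone.

Let $\mathcal N$ be the span of the matrices $gg^T$ with $g$ full and $\pi(gg^T)=0$. We claim that $\mathcal N=\ker\pi$.

Suppose that $x$ is supported outside some group. Choose a full $h$ in that group with $\pi(hh^T)=-\pi(xx^T)$. Since $Y$ is block diagonal, we may take $g=x\pm h$, and this gives $xx^T+hh^T\in\mathcal N$. Consequently, $xx^T-x'x'^T\in\mathcal N$ whenever $x,x'$ avoid a common group and $\pi(xx^T)=\pi(x'x'^T)$. We apply these observations three times.

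- Take $x,x'=y\pm z$, with $y,z$ in different blocks. This shows that $\mathcal N$ contains every matrix whose diagonal blocks vanish.
- Take for $x,x'$ the same vector placed in two of the blocks $1,\dots,\rho$. This identifies those diagonal blocks modulo $\mathcal N$.
- Take $x$ in block $0$. This expresses the diagonal block $0$ through the others.

So every element of $\ker\pi$ is congruent modulo $\mathcal N$ to a matrix $G\in\ker\pi$ placed in block $1$. For large $c$, both $G+cG_q$ and $cG_q$ are positive definite and lie in $\ker\pi$. Factoring them as above shows that both lie in $\mathcal N$. The claim follows.

Now let $g$ be full with $\pi(gg^T)=0$. By fullness, every $\varphi\in\overline{\mathcal R}$ equals $\pi(gh^T+hg^T)$ for some $h$. With $g_\tau:=g+\tau h$,

$$\tau^{-1}\pi(g_\tau g_\tau^T)\otimes g_\tau g_\tau^T\longrightarrow\varphi\otimes gg^T\qquad(\tau\downarrow0).$$

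Hence the closure of $\mathcal C$ contains $\overline{\mathcal R}\otimes\ker\pi=\ker(\mathrm{id}\otimes\pi)$. It therefore contains every element of $\mathcal T$ with positive semidefinite image. So $\Theta$ is an interior point of this closure in $\mathcal T$. Since $\mathcal C$ is convex, $\Theta\in\mathcal C$ [10, Theorem 6.3]. ∎

These two lemmas will give the equation $XY=0$ only after compression to a subspace. To obtain the full equation, we enlarge the space spanned by the rows of $Z$.

For $e\ge-1$, let $\mathcal P_e$ be the space of rows $(f_0,\dots,f_\rho)$ with $f_a\in P_{d_a+e}$. The rows of $Z$ form a basis of $\mathcal P_0$. Put

$$\mathcal F_T:=q_T^{-1}\mathcal P_{|T|},\qquad\mathcal F:=q^{-1}\mathcal P_{2d}=\mathcal R\mathcal P_0 .$$

The spaces $\mathcal F_T$ increase with $T$. If $|T|>p$, then (C1) gives $\mathcal F_T=\sum_{\alpha\in T}\mathcal F_{T\setminus\{\alpha\}}$. Therefore

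$$\mathcal F=\sum_{|T|=p}\mathcal F_T. \tag{4}$$

**Lemma 9.** *There exist finitely many matrices $H_j\succ0$ in $\mathcal S^k$, spaces $\mathcal F_j\supseteq\mathcal P_0$ with $\sum_j\mathcal F_j=\mathcal F$, and kernels $\Gamma_j$ on $\mathcal F_j$, such that, with $\Lambda_j:=JZ^TH_jZ$,*

(i) *$\mathcal F_j\Lambda_j\subseteq\mathcal F$;*

(ii) *$\Gamma_j(t,t)=0$, and $\Gamma_j\succ0$ on $\mathcal F_j$ modulo $\mathcal P_0$;*

(iii) *$\sum_j\Gamma_j(s,t)\Lambda_j(t)=-\Gamma(s,t)$ for a kernel $\Gamma\succ0$ on $\mathcal F$ modulo $\mathcal P_0$.*

*Proof.* Fix $T$ with $|T|=p$. Let $\mathcal M_T$ be the space of symmetric $M$ with $M_{ab}\in q_TP_{d_a+d_b-p}$. Counting degrees gives

$$\mathcal F_TJM\subseteq\mathcal F\qquad(M\in\mathcal M_T). \tag{5}$$

*Step 1.* We show that $Z$ lies in $\mathcal V:=\operatorname{span}\{KZJM:K\in\mathcal S^k,\ M\in\mathcal M_T\}$.

A vector $x$ in block $a$ defines a polynomial $x^Tv_a\in P_{d_a}$, which we also denote by $x$. Let $e_0,\dots,e_\rho$ be the standard basis of $\mathbb R^{\rho+1}$. For a scalar function $\psi$, put

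$$\{x,\psi\}:=(q_T\psi/q)\,xe_a^T .$$

Let $x,y,z$ lie in a block $a\ge1$, and let $\varphi\in P_1$. Taking $K=xy^T+yx^T$ and $M=q_Tz\varphi\,e_ae_a^T$ gives

$$\{x,yz\varphi\}+\{y,xz\varphi\}\in\mathcal V .$$

So, modulo $\mathcal V$, the expression $\{x,yz\varphi\}$ is skew in $x,y$ and symmetric in $y,z$. A trilinear expression with these two symmetries vanishes. Hence $\{x,\psi\}\in\mathcal V$ for all $\psi\in P_{2d+1}$.

Next let $x$ lie in block $0$, let $y$ lie in block $1$, and let $\varphi\in P_d$. Taking $K=xy^T+yx^T$ and $M=q_T\varphi(e_0e_1^T+e_1e_0^T)$ gives $\{x,y\varphi\}+\{y,\beta x\varphi\}\in\mathcal V$. The second term is already in $\mathcal V$. Hence $\{x,\psi\}\in\mathcal V$ for all $\psi\in P_{2d}$.

Finally, $q/q_T\in P_{d+1}$, and $Z=\sum_x\{x,xq/q_T\}$, where $x$ runs over the standard basis of $\mathbb R^k$. So $Z\in\mathcal V$, and we may write

$$-Z(s)^TZ(t)=\sum_{l=1}^{l_0}K_l'(s,t)J(t)M_l'(t),$$

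with kernels $K'_l$ on $\mathcal P_0$ and $M_l'\in\mathcal M_T$.

*Step 2.* Call a pair $(K,M)$ *admissible* if $M\in\mathcal M_T\cap\mathcal M_+$ and, for every $\alpha$, $K\succ0$ on $\mathcal P_0$ modulo $q_\alpha\mathcal P_{-1}$. By (C4), (C5), and (K1), the $2p$ pairs

$$K_i^\pm:=u_i^\pm\operatorname{diag}(\chi_{d_a-1}),\qquad M_i^\pm:=(1\pm\eta t_i)q_TI\qquad(0\le i\le\nu)$$

are admissible. The sum of the products $K_i^\pm(s,t)J(t)M_i^\pm(t)$ is zero, because

$$\sum_{i,\pm}u_i^\pm(s,t)(1\pm\eta t_i)=2p(1+s\cdot t)-2p(s+t)\cdot t=0 .$$

Replace one of these pairs, say $(K,M)$, by the $2l_0$ pairs

$$\big((K\pm\tau K_l')/(2l_0),\ M\pm\tau M_l'\big).$$

For small $\tau>0$ we obtain admissible pairs $(K_j,M_j)$ with

$$\sum_jK_j(s,t)J(t)M_j(t)=-K_*(s,t),\qquad K_*(s,t):=\frac{\tau^2}{l_0}Z(s)^TZ(t). \tag{6}$$

*Step 3.* Choose a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_p=T$ with $|T_l|=l$. Let $K$ be $K_*$ or one of the $K_j$. Apply (K1) with $\mathcal U'=q_\alpha\mathcal P_{-1}$, where $\{\alpha\}=T_l\setminus T_{l-1}$. It gives

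$$K\prod_{\gamma\in T_l}\kappa_\gamma\succ0\quad\text{on }\mathcal F_{T_l}\text{ modulo }\mathcal F_{T_{l-1}} .$$

Subtracting $K$ does not affect this, since $\mathcal P_0\subseteq\mathcal F_{T_{l-1}}$. By (K2), we can choose $\delta_1,\dots,\delta_p>0$ successively so that

$$\kappa:=\sum_{l=1}^p\delta_l\Big(\prod_{\gamma\in T_l}\kappa_\gamma-1\Big)$$

makes each of the finitely many kernels $K\kappa$ positive definite on $\mathcal F_T$ modulo $\mathcal P_0$. Note that $\kappa(t,t)=0$.

Put $\Gamma_j:=K_j\kappa$ and $\mathcal F_j:=\mathcal F_T$, and choose $H_j\succ0$ with $Z^TH_jZ=M_j$. Do this for every $T$ with $|T|=p$, and let $\Gamma$ be the sum of the resulting kernels $K_*\kappa$. The assertions follow from (4), (5), and (6). ∎

## 5. Realization by a Lyapunov transformation and proof of the main theorem

**Proposition 10.** *Let $U_i,\Delta_i\in\mathcal S^N$ $(1\le i\le\nu)$ be such that the matrix $(\langle U_i,\Delta_j\rangle)$ is symmetric and negative definite. There exist integers $m,\mu$ and a number $\epsilon>0$ with the following property.*

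*Let $A=C\oplus a_1I_\mu\oplus\dots\oplus a_mI_\mu$, where $a_j>0$ and $L_A$ is nondegenerate. Let $V$ have $N$ columns and as many rows as $C$. Put*

$$\tilde U_i:=V^TL_C^{-1}(V\Delta_iV^T)V,\qquad R_j:=\sqrt{2a_j}\,V^T(C+a_jI)^{-1}V,\qquad\gamma_{ij}:=\frac{2\sqrt{a_ia_j}}{a_i+a_j}.$$

*Suppose that*

(a) *the matrix $(\langle\tilde U_i,\Delta_j\rangle)$ and all the $R_j$ are symmetric;*

(b) *all the numbers $\|\tilde U_i-U_i\|$, $\|R_j\|$, and $\gamma_{ij}$ $(i\neq j)$ are less than $\epsilon$.*

*Then $\dim\mathrm{SOL}(L_A,Q)\ge\nu$ for some $Q$.*

*Proof.* Taking the same linear combinations of the $U_i$ and of the $\Delta_i$, we may assume that $(\langle U_i,\Delta_j\rangle)=-I$. We use the objects of section 4.

*Step 1: the limiting equation.* By (C2), for large $c$ we have

$$q\Big(cI+\sum_i\ell_i\Delta_i\Big)=(I_N\otimes v)^TG(I_N\otimes v)$$

with some $G\succ0$. Factoring $G$ writes this as $\sum_{a=1}^{Nr}S_avv^TS_a^T$. Place the matrices $S_a$ in the corresponding blocks of an otherwise zero $N\times k$ matrix $S$. Then

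$$SY(t)S^T=cI+\sum_i\ell_i(t)\Delta_i. \tag{7}$$

Let $\Theta:=X-\sum_i\ell_iS^TU_iS$. By (7) and Lemma 7(iii), $\Theta$ satisfies the hypothesis of Lemma 8.

We now choose matrices $G_j^0$ of three kinds. Those of the first kind are the $\delta H_j$, with $H_j$ from Lemma 9. Those of the second kind are $\delta$ times the members of a basis of $\mathcal S^k$ consisting of positive definite matrices. The maps $Y\mapsto GYG$ are self-adjoint. So, for a small fixed $\delta>0$, the function $\Theta-\sum G_j^0YG_j^0$ still satisfies the hypothesis of Lemma 8. That lemma supplies the matrices of the third kind. With $m$ matrices in all,

$$X(t)-\sum_i\ell_i(t)S^TU_iS-\sum_{j=1}^mG_j^0Y(t)G_j^0\quad\text{is constant}. \tag{8}$$

*Step 2: perturbation.* The $\Delta_i$ are linearly independent. By (a) and (b), there is a self-adjoint transformation $\Psi$ on $\mathcal S^N$, of norm $O(\epsilon)$, with $\Psi(\Delta_i)=\tilde U_i-U_i$. Put $R_j':=S^TR_jS$. For $G_1,\dots,G_m\in\mathcal S^k$ define

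$$\Phi(M):=\sum_{i,j}\gamma_{ij}G_iMG_j+\sum_j(R_j'MG_j+G_jMR_j'),\qquad\tilde H_j:=\sum_i\gamma_{ij}G_i+R_j' .$$

Keeping $G_j=G_j^0$ for $j$ of the third kind, we solve the system

$$\begin{aligned}\tilde H_j&=\delta H_j&&\text{for $j$ of the first kind},\\ \Phi(M)+S^T\Psi(SMS^T)S&=\sum_jG_j^0MG_j^0&&\text{for all }M\in\mathcal S^k.\end{aligned} \tag{9}$$

The second line is an equation between self-adjoint transformations. When $(\gamma_{ij})=I$, $R_j=0$, and $\Psi=0$, the system is solved by $G_j=G_j^0$. We check that its derivative there is surjective.

The first line then involves only the unknowns of the first kind, and its derivative in them is the identity. Varying the unknowns of the second kind produces, in the second line, every quadratic form $\operatorname{trace}(GMG'M)$. These include the forms $(g^TMh)^2$ and hence, by polarization, the forms $M_{ac}M_{be}+M_{ae}M_{bc}$. Four indices can be paired in three ways, and we have obtained the sum of any two of the three products. So we obtain each product, and thus every quadratic form in $M$.

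By the implicit function theorem, (9) is solvable when $\epsilon$ is small, with $G_j\succ0$ for $j$ of the first two kinds. We also take $\epsilon$ so small that the $\tilde U_i$ are linearly independent. By (7), (8), and (9), there is a constant $X_*\in\mathcal S^k$ with

$$X(t)=X_*+S^TV^TL_C^{-1}\big(VSY(t)S^TV^T\big)VS+\Phi(Y(t)). \tag{10}$$

*Step 3: the exact equation.* Let $\mu:=\dim\mathcal F$. Extend $Z$ to a matrix $\hat Z$ whose $\mu$ rows form a basis of $\mathcal F$, and put $\hat Y:=\hat ZJ\hat Z^T$. We pad $S$ and all $k\times k$ matrices with zeros. We regard $\Gamma$ and the $\Gamma_j$ as matrices in $\mathcal S^\mu$, with $\Gamma_j:=0$ unless $j$ is of the first kind.

For small $\tau>0$ put $\hat G_j:=G_j+\tau\Gamma_j$. By (K2), $\hat G_j\succ0$ on $\mathcal F_j$ for $j$ of the first kind. Hence all $\hat G_j\succeq0$ and $\sum_j\hat G_j\succ0$. Since $\Gamma_j$ has zero diagonal,

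$$\hat Z^T\hat G_j\hat Z=Z^TG_jZ. \tag{11}$$

Stack the matrices $VS$ and $(2a_j)^{1/4}\hat G_j^{1/2}$ $(1\le j\le m)$ into one matrix $E$. It is injective. Define

$$W(t):=E\hat Z(t),\qquad\mathbf Y(t):=WJW^T,\qquad\mathbf X_0(t):=L_A^{-1}(\mathbf Y(t)).$$

Let $W_0,\dots,W_m$ be the blocks of $W$. For $i,j\ge1$, the $(0,0)$, $(0,j)$, and $(i,j)$ blocks of $\mathbf X_0$ are

$$L_C^{-1}(W_0JW_0^T),\qquad(C+a_jI)^{-1}W_0JW_j^T,\qquad\frac{W_iJW_j^T}{a_i+a_j}. \tag{12}$$

By (11) and (12), block $j\ge1$ of $\mathbf X_0W$ equals $(2a_j)^{-1/2}W_jJZ^T\tilde H_jZ$. If $j$ is of the first kind, its rows lie in $\mathcal F_j\Lambda_j\subseteq\mathcal F$. For the other $j$, and for block $0$, the rows lie in $\mathcal R\mathcal P_0=\mathcal F$. Hence

$$\mathbf X_0(t)W(t)=E'\hat Z(t)$$

for a constant matrix $E'$.

Let $\hat\Phi$ be defined as $\Phi$ is, with $\hat G_j$ in place of $G_j$. Then (10) and (12) give

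$$E^T\mathbf X_0E=X-X_*+\hat\Phi(\hat Y)-\Phi(\hat Y). \tag{13}$$

Multiply (13) on the right by $\hat Z$. We have $X\hat Z=0$ and $\hat Y\Gamma_j\hat Z=0$. So (9) and Lemma 9(iii) yield

$$E^TE'\hat Z=-X_*\hat Z+\tau\sum_j\Gamma_j\hat ZJZ^T\tilde H_jZ=-(X_*+\tau\delta\Gamma)\hat Z .$$

The rows of $\hat Z$ are linearly independent functions, so $E^TE'=-(X_*+\tau\delta\Gamma)$. This matrix is symmetric and $E$ is injective. Therefore there is a symmetric $\mathbf X_*$ with $\mathbf X_*E=-E'$.

Put $\mathbf X(t):=\mathbf X_0(t)+\mathbf X_*$ and $Q:=-L_A(\mathbf X_*)$. For all $t\in\Omega$,

$$\mathbf Y(t)=L_A(\mathbf X(t))+Q,\qquad\mathbf X(t)W(t)=0,\qquad\mathbf X(t)\mathbf Y(t)=0 .$$

*Step 4: positivity near $o$.* By (13),

$$E^T\mathbf X(o)E=X(o)+\tau\delta\Gamma+\big(\hat\Phi-\Phi\big)(\hat Y(o)).$$

Split $\mathbb R^\mu=\mathbb R^k\oplus\mathbb R^{\mu-k}$. The last term is $O(\tau)$. Its lower right block is $O(\tau^2)$, because each term linear in $\tau$ has a zero-padded matrix as its first or last factor. On the subspace $\mathcal U:=(\operatorname{range}Z(o))^\perp\oplus\mathbb R^{\mu-k}$, the quadratic form of $E^T\mathbf X(o)E$ therefore has matrix

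$$\begin{bmatrix}X'+O(\tau)&O(\tau)\\O(\tau)&\tau\delta\Gamma'+O(\tau^2)\end{bmatrix}.$$

Here $X'\succ0$ by Lemma 7(ii), and $\Gamma'\succ0$ by Lemma 9(iii). Fix $\tau$ so small that this matrix is positive definite.

We may add to $\mathbf X_*$ any multiple of the orthogonal projector onto $(\operatorname{range}E)^\perp$, changing $Q$ accordingly. A large multiple makes $\mathbf X(o)$ positive definite on $E\mathcal U\oplus(\operatorname{range}E)^\perp$. This subspace has codimension $\rho+1$.

For $t$ near $o$, the matrix $\mathbf X(t)$ remains positive definite on this subspace. It also annihilates $W(t)$, which has rank $\rho+1$. Hence $\mathbf X(t)\succeq0$. Moreover, $J(t)\succ0$ near $o$, so $\mathbf Y(t)\succeq0$. Thus $\mathbf X(t)\in\mathrm{SOL}(L_A,Q)$ for all $t$ near $o$.

Finally, by (7) and (12), the $(0,0)$ block of $\mathbf X(t)$ satisfies

$$V^T\mathbf X(t)_{00}V=\text{constant}+\sum_i\ell_i(t)\tilde U_i .$$

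So a linear image of the solution set contains an open subset of a $\nu$-dimensional affine space. ∎

*Proof of Theorem 4.* We may assume that $\lambda>2\|B\|$. Then any $D$ with $D+D^T\succeq\lambda I$ makes $L_A$ nondegenerate and gives $\nu(A)=\nu(B)=:\nu$. By Proposition 3, it remains to obtain $\dim\mathrm{SOL}(L_A,Q)\ge\nu$.

If $\nu=0$, then $A$ is positive semidefinite and has no eigenvalue on the imaginary axis, so Proposition 2(iii) applies. Let $\nu\ge1$. Choose $U_1^0,\dots,U_\nu^0\in\mathcal S^n$ so that, with $\Delta_i^0:=L_B(U_i^0)$,

$$(\langle U_i^0,\Delta_j^0\rangle)=-I+(\omega_{ij}),\qquad\omega_{ij}=-\omega_{ji}.$$

*Case 1: $B$ is symmetric.* Then all $\omega_{ij}=0$. Apply Proposition 10 to $U_i^0,\Delta_i^0$, with $C=B$ and $V=I$. Condition (a) holds, and $\tilde U_i=U_i^0$. Under the stated conditions on the $a_j$, both $\|R_j\|$ and $\gamma_{ij}$ $(i\ne j)$ are $O(\xi_0^{-1/2})$. So (b) holds once $\xi_0$ is large.

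*Case 2: $B$ is arbitrary.* We append further blocks in order to secure the symmetry required in (a).

First we cancel the $\omega_{ij}$. Let $K_0:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and

$$B(\theta):=B\oplus\bigoplus_{1\le i<j\le\nu}\lambda(I_2+\theta_{ij}K_0).$$

Let $N$ be the order of $B(\theta)$. On traceless $M\in\mathcal S^2$, the inverse Lyapunov transformation of the block $(i,j)$ is

$$M\longmapsto\frac{M-\theta_{ij}K_0M}{2\lambda(1+\theta_{ij}^2)} .$$

Choose $c\in(0,1/\nu)$ different from every $|\omega_{ij}|$, and put $\bar\theta_{ij}:=\omega_{ij}/c$. Take traceless $M_{ij}\in\mathcal S^2$ with $\langle M_{ij},M_{ij}\rangle=2\lambda c(1+\bar\theta_{ij}^2)$. Extend the $\Delta_i^0$ to block diagonal matrices $\Delta_i\in\mathcal S^N$ as follows. In the block $(i,j)$, put $M_{ij}$ in $\Delta_i$, put $K_0M_{ij}$ in $\Delta_j$, and put zero in the others. For $i<j$,

$$\langle L_{B(\theta)}^{-1}\Delta_i,\Delta_j\rangle=-\langle L_{B(\theta)}^{-1}\Delta_j,\Delta_i\rangle=\omega_{ij}-c\,(1+\bar\theta_{ij}^2)\frac{\theta_{ij}}{1+\theta_{ij}^2}. \tag{14}$$

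This vanishes at $\theta=\bar\theta$. Its derivative in $\theta_{ij}$ is nonzero there, since $|\bar\theta_{ij}|\ne1$. With $U_i:=L_{B(\bar\theta)}^{-1}\Delta_i$ we get

$$(\langle U_i,\Delta_j\rangle)=\big(-1+(\nu-1)c\big)I\prec0 .$$

Let $m,\mu,\epsilon$ be given by Proposition 10 for these data.

Next we make the $R_j$ symmetric. Put $a_j:=\xi^j$. For skew-symmetric $N\times N$ matrices $K_1,\dots,K_m$, let

$$C:=B(\theta)\oplus a_1(I+K_1)\oplus\dots\oplus a_m(I+K_m).$$

Let $V$ be the stack of $I_N$ and the matrices $w(2a_j)^{1/4}I_N$ $(1\le j\le m)$, where $w>0$. As $\xi\to\infty$, all terms that couple two different scales are $O(\xi^{-1/2})$. Therefore

$$R_j\to2w^2(2I+K_j)^{-1},\qquad\tilde U_i\to L_{B(\theta)}^{-1}\Delta_i+2w^4\sum_lL_{I+K_l}^{-1}\Delta_i, \tag{15}$$

uniformly for $(\theta,K)$ near $(\bar\theta,0)$. Fix $w$ so small that, at $(\bar\theta,0)$, these limits lie within $\epsilon/2$ of $0$ and $U_i$, respectively.

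Consider the map that sends $(\theta,K)$ to the skew-symmetric parts of $(\langle\tilde U_i,\Delta_j\rangle)$ and of $R_1,\dots,R_m$. Its domain and target have the same dimension. By (14) and (15), its limit vanishes at $(\bar\theta,0)$ and has an invertible block triangular Jacobian there. So the limit has degree $\pm1$ on every small ball about that point.

Degree is stable under small uniform perturbations [8]. Hence, for large $\xi$, the map itself has a zero in any given small ball. At this zero, (a) and (b) hold, and Proposition 10 applies. Every block appended to $B$ is normal, with symmetric part at least $\lambda I$. ∎

*Remarks.* Example 2 shows that $D$ in Theorem 4 cannot in general be a multiple of the identity. We have not tried to minimize the order of $D$ or the number of its distinct eigenvalues. Our results do not classify the individual matrices with the finiteness property. In particular, we do not know whether it can fail for a symmetric $A$ with $L_A$ nondegenerate, $\nu(A)=1$, and all eigenvalues simple.

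## Appendix A

We prove the statement of Example 2. Let $G:=\operatorname{diag}(\frac{1-b}2,1,\dots,1)\succ0$, and let $e$ be the first coordinate vector. Then

$$L_A(X)=2GXG-\tfrac12(1+b)^2X_{11}ee^T .$$

Put $X':=2G^{1/2}XG^{1/2}$, $Y':=G^{-1/2}YG^{-1/2}$, and $Q':=G^{-1/2}QG^{-1/2}$. Problem (1) becomes

$$X',Y'\succeq0,\qquad X'Y'=0,\qquad X'-Y'=\tau ee^T-Q',\qquad\tau=cX'_{11},$$

where $c:=\big(\frac{1+b}{1-b}\big)^2>1$. Thus $X'$ is the positive part of $\tau ee^T-Q'$, and a solution is determined by $\tau$.

Suppose that there are infinitely many solutions. The corresponding values of $\tau$ form an infinite semialgebraic set, which contains an interval. By Rellich's theorem [7, Chapter II, section 6],

$$\tau ee^T-Q'=\sum_i\lambda_i(\tau)u_i(\tau)u_i(\tau)^T,$$

with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$ that are analytic on $\mathbb R$. On a subinterval, the set $T$ of indices with $\lambda_i>0$ is constant, and

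$$\tau=c\sum_{i\in T}\lambda_i(\tau)\,(e^Tu_i(\tau))^2 .$$

By analyticity, this identity holds for all real $\tau$. As $\tau\to\infty$, one eigenvalue is asymptotic to $\tau$, and its eigenvector satisfies $(e^Tu_i)^2\to1$. The other eigenvalues stay bounded. Dividing by $\tau$ and taking the limit gives $1=c$ or $1=0$, a contradiction. ∎
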